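# The VC Problem for Deep Function Machines: Capacity Is the Additive Dimension of the Mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep function machine becomes a finite neural network when its weight kernels are sampled on a mesh. Guss (2016) asked for the VC dimension of the sampled layers. We answer this question for WaveLayers, the layer type introduced in that paper, on every finite mesh $U\subset\mathbb R^d$. Up to absolute constants, a layer with $b\le|U|$ waves has VC dimension $b\dim(U)$, where $\dim(U)$ is the size of the largest subset of $U$ with distinct subset sums. We also find the order of the VC dimension of deep ReLU machines with a fixed skeleton, which is given by a second arithmetic invariant of $U$. In particular, the capacity of WaveLayers is never resolution invariant, and meshes of equal size can have exponentially different capacities. The proofs rest on two general results: a linear algebraic bound on sign patterns, valid for every family of kernels, and an optimal Freiman-type theorem for sets of given additive dimension.

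## 1 Introduction

Many architectures now learn a function on a continuous domain and obtain their weight matrices by sampling it. Deep function machines (DFMs) [Guss (2016)] are an early example, and neural operators [Kovachki et al. (2023)] share the same principle. One set of parameters then defines a network on every mesh. Much is known about what these models can approximate [Guss & Salakhutdinov (2019)], and less about how the mesh affects their statistical capacity.

Guss (2016, Appendix C) poses this as *the VC Problem*: given a family of weight surfaces, determine the VC dimension of the layers obtained by discretizing them. The hope expressed there is that a simple family of surfaces will keep capacity low as the number of neurons grows.

**The Problem with Meshes.** Consider the weights $\cos(\alpha u)$ on $N$ points $u\in[0,1]$. On a regular grid they are polynomials of degree at most $N$ in one variable, and so they are rigidly tied to each other. Now move each point by an arbitrarily small random amount. By Kronecker's theorem, the same one-parameter family becomes dense in $[-1,1]^N$. Capacity is therefore not determined by the number of parameters, the number of points, or their approximate positions. Graded, tensor product and rounded meshes lie between these extremes, and we seek one invariant which accounts for all of them.

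**Our Contribution.** First, we bound the VC dimension of an arbitrary family of discretized layers by the growth of the algebra which its weights generate. We then solve the VC Problem for WaveLayers up to absolute constants, on every mesh, and do the same for deep ReLU machines up to constants depending on the skeleton. The main step belongs to additive combinatorics. If $\dim(U)=D$, the classical bound on the number of signed sums of at most $t$ points of $U$ is $(2t+1)^D$. We prove the bound $(2+t/D)^{CD}$, whose logarithm has the right order at $t=D$ for every $U$. It follows from a structure theorem which presents $U$ as an image of short vectors in a Euclidean lattice.

## 2 Background

A *mesh* is a set $U\subset\mathbb R^d$ of $N\ge2$ points. The letters $c,C$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$. In particular, these constants do not depend on $d$.

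**Definition 2.1 (Discretized Layers).** A kernel $\omega$ and a bias $\omega_0$ define the affine map $T:\mathbb R^U\to\mathbb R^U$,
$$T[x](v)=\sum_{u\in U}\omega(u,v)\,x(u)+\omega_0(v).$$
A layer with several channels has one kernel for each pair of input and output channels, and one bias for each output channel. A *ReLU machine* of depth $L$ and width $w$ is a composition of $L$ layers on $U$, with $\max(\cdot,0)$ applied between consecutive layers. It has one input channel, one output channel and $w$ channels in each hidden layer.

**Definition 2.2 (WaveLayers).** Following Guss (2016), a *WaveLayer with $b$ waves* is a layer whose kernels have the form
$$\omega(u,v)=s_0+\sum_{j=1}^b s_j\cos(\alpha_j\cdot u+\beta_j\cdot v-p_j),\qquad s_j,p_j\in\mathbb R,\quad\alpha_j,\beta_j\in\mathbb R^d,$$
and whose biases have the same form with $\alpha_j=0$. We write $\mathfrak O_b(U)$ for the family of single channel WaveLayers, and $\mathfrak D_{b,w,L}(U)$ for the family of ReLU machines built from WaveLayers.

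An *instance* is a pair $(x,v)\in\mathbb R^U\times U$. A layer or machine $F$ labels it by $\mathbf 1\{F[x](v)>0\}$. The VC dimension of a family is the largest number of instances on which it realizes every labeling. A sign preserving output activation such as $\tanh$ does not change these labels.

**Definition 2.3 (Arithmetic of a Mesh).** A set $S\subset\mathbb R^d$ is *dissociated* if $\sum_{s\in S}\epsilon_ss\ne0$ for every nonzero $\epsilon\in\{-1,0,1\}^S$. Equivalently, its subset sums are distinct. The *additive dimension* $\dim(U)$ is the largest size of a dissociated subset of $U$. Put
$$B_U(t)=\Big\{\sum_u a_uu:\ a\in\mathbb Z^U,\ \|a\|_1\le t\Big\},\qquad \Sigma_U(t)=\Big\{\sum_u a_uu:\ a\in\mathbb Z^U,\ \|a\|_\infty\le t\Big\}.$$
The *growth function* of $U$ is $\gamma_U(t)=|B_U(t)|$, and its *additive entropy* is $\operatorname{ent}(U)=\log|\Sigma_U(N)|$.

Every point of $U$ is a $\{-1,0,1\}$-combination of a largest dissociated subset. Hence, with $D=\dim(U)$,
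$$\log_3N\le D\le N,\qquad \gamma_U(t)\le(2t+1)^D,\qquad D\log2\le\operatorname{ent}(U)\le N\log(2N+1).\tag{2.1}$$

## 3 The Capacity of Deep Function Machines

### 3.1 General Weight Surfaces

The usual route to a VC bound counts the cells cut out by polynomials in a finite dimensional parameter space. We replace it by an argument which needs no parameterization.

**Lemma 3.1 (Sign Patterns).** *Let $f_1,\dots,f_m$ be real functions on a set $\Theta$, and let $\mathcal H$ be the span of the products $\prod_{i\in I}f_i$, $I\subset\{1,\dots,m\}$. Then the vector $(\mathbf 1\{f_i(\theta)>0\})_{i\le m}$ takes at most $(\dim\mathcal H)^2$ values.*

*Proof.* Suppose that it takes $R$ values, and choose one witness $\theta$ for each. Subtract a small positive constant from every $f_i$. This preserves $\mathcal H$ and the patterns of the witnesses, and no $f_i$ now vanishes at a witness.

The $R\times2^m$ matrix with entries $\prod_{i\in I}f_i(\theta)$ has rank at most $\dim\mathcal H$. Let $A$ be its matrix of signs. For distinct $\sigma,\sigma'\in\{\pm1\}^m$,
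$$\sum_I\prod_{i\in I}\sigma_i\sigma_i'=\prod_i(1+\sigma_i\sigma'_i)=0.$$
So the rows of $A$ are orthogonal, and its spectral norm is $\|A\|=2^{m/2}$. Forster (2002) proved that a real matrix with sign matrix $A\in\{\pm1\}^{R\times R'}$ has rank at least $\sqrt{RR'}/\|A\|$. Therefore $\dim\mathcal H\ge\sqrt R$. ∎

For any family of layers or machines on $U$, regard each sampled weight and bias as a real function on the family. Let $h(t)$ be the dimension of the space of polynomials of degree at most $t$ in these functions.

**Theorem 3.2 (Capacity from Growth).** *If a family of discretized layers shatters $m$ instances, then $2^m\le h(m)^2$. If a family of ReLU machines of depth $L$ and width $w$ shatters $m$ instances, then $2^m\le h(LwNm)^{2L}$.*

*Proof.* The output of a layer on a fixed instance is linear in its weights and biases, so the first claim is Lemma 3.1.

For the second, we refine layer by layer as in Bartlett et al. (2019). Partition the family by the signs of all preactivations before layer $\ell$ on the $m$ inputs. On each class, the at most $wNm$ preactivations of layer $\ell$ agree with fixed polynomials of degree at most $L$ in the weights and biases. By Lemma 3.1, their signs split the class into at most $h(LwNm)^2$ parts. Multiply over the $L$ layers. ∎

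### 3.2 Related Work

Polynomially parameterized classes are handled by the bounds of Warren (1968) and Goldberg & Jerrum (1995). On a regular grid in fixed dimension, these give $O(b\log N)$ for a WaveLayer. The closest earlier result is that of DasGupta & Sontag (1996), who found logarithmic dependence on the input length for perceptrons whose weights satisfy a linear recurrence. This corresponds to a regular grid in one dimension. Dependence on resolution has also been studied for group convolutional networks [Petersen & Sepliarskaia (2024); Sepliarskaia et al. (2024)]. Under norm constraints, Rademacher complexity can be bounded uniformly in the resolution [Berná et al. (2026)]. These results do not determine the VC dimension on a general mesh.

Lemma 3.1 is modeled on the linear algebra bound of Rónyai et al. (2001) for *zero* patterns. Forster's theorem carries it over to signs at the price of a square.

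Dissociated sets, also called quasi-independent sets, come from harmonic analysis. Pisier (1983) and Bourgain (1985) related the metric entropy of characters to the existence of dissociated subsets of size *proportional* to $|U|$. We need the whole range $\log N\lesssim\dim(U)\le N$. Additive dimension and its relation to sumsets are studied by Lev & Yuster (2011) and Shkredov (2024). Inserting the classical estimate (2.1) into Theorem 3.2 gives only $O(bD\log(2D))$ for a WaveLayer. To our knowledge, the estimates of Section 4, which remove the logarithm, are new.

### 3.3 Capacity Theory of WaveLayers

**Theorem 3.3 (Capacity of a Layer).** *For every mesh $U$ and every $1\le b\le N$,*
$$\operatorname{VCDim}(\mathfrak O_b(U))\asymp b\,\dim(U).$$

By (2.1), the VC dimension is at least $cb\log N$. No sequence of meshes with $N\to\infty$ can keep it bounded.

Hidden layers can read each weight to polynomial precision in $N$. Deep machines therefore detect integer relations with coefficients of polynomial size, and the relevant invariant changes.

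**Theorem 3.4 (Capacity of a Machine).** *For every mesh $U$ and all $2\le b\le N$, $w\ge2$ and $L\ge4$,*
$$c\,b\operatorname{ent}(U)\ \le\ \operatorname{VCDim}(\mathfrak D_{b,w,L}(U))\ \le\ C\,w^2L^2\log(wL)\;b\operatorname{ent}(U).$$

The proofs are in Appendix B. A product of sampled waves is a combination of waves sampled at signed sums of mesh points, so $h$ is controlled by $\gamma_U$. In the other direction, a wave takes exponentially many sign patterns on a dissociated set. The two bounds meet if large growth forces a large dissociated subset, with only a constant factor lost. We turn to this next.

## 4 Geometry from Arithmetic

### 4.1 Lattice Models

For a lattice $\Gamma$ in a Euclidean space, $\det\Gamma$ is its covolume in its linear span. We set $\det\{0\}=1$.

**Definition 4.1 (Lattice Models).** A *lattice model* of $U$ is a lattice $\Gamma\subset\mathbb R^k$ together with a group homomorphism $\psi:\Gamma\to\mathbb R^d$, such that

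- the vectors of $\Gamma$ of length at most $1$ span $\mathbb R^k$;
- every $u\in U$ is the image under $\psi$ of such a vector.

Its *cost* is $k+\log(1/\det\Gamma)$. The second term is nonnegative by Hadamard's inequality.

The regular grid in one dimension has the model $N^{-1}\mathbb Z$, of cost $1+\log N$. Every mesh has the model $\mathbb Z^N$, of cost $N$.

**Theorem 4.2 (Structure).** *The least cost of a lattice model of $U$ is $\asymp\dim(U)$.*

### 4.2 Growth of Meshes

**Theorem 4.3 (Growth).** *Let $D=\dim(U)$. For every integer $t\ge0$,*
$$\gamma_U(t)\le(2+t/D)^{CD}.$$
*Moreover, for $0<\varepsilon\le1$, the set $\{(e^{i\alpha\cdot u})_{u\in U}:\alpha\in\mathbb R^d\}$ is covered by $(2/\varepsilon)^{CD}$ balls of radius $\varepsilon$ in the supremum norm.*

Since $\gamma_U(D)\ge2^D$, it follows that $\log\gamma_U(D)\asymp D$ for every $U$. It matters that $D$ is the size of the *largest* dissociated subset. In $U=\{0,1\}^k$ the standard basis is a maximal dissociated subset of size $k$, yet $\gamma_U(k)\ge(k+1)^k$.

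The proofs are in Appendix A and have three steps.

1. A subset of $U$ much larger than $D$ satisfies many short integer relations. By a reverse Minkowski inequality, its relation lattice has a sublattice of large rank and small determinant. This step uses the method of Regev & Stephens-Davidowitz (2024) and the slicing theorem of Klartag & Lehec (2025).
2. An extremal choice of $O(D)$ mesh points gives a single quotient lattice in which all of $U$ is represented by short vectors, even when $N$ is exponential in $D$.
3. The Voronoi cell of this lattice lies in the polar of the convex hull of its short vectors. The Blaschke–Santaló inequality then bounds the number of their sums.

## 5 Examples

Table 1 evaluates Theorems 3.3 and 3.4 on common meshes.

**Table 1: Order of the VC dimension, for fixed $d$, $w\ge2$, $L\ge4$, and $2\le b\le N$.**

| Mesh | One WaveLayer | ReLU machine |
|---|---|---|
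| Regular grid | $b\log N$ | $b\log N$ |
| Tensor power of random nodes | $bN^{1/d}$ | $bN^{1/d}\log N$ |
| Graded mesh $\{2^{-1},\dots,2^{-N}\}$ | $bN$ | $bN$ |
| Random or randomly perturbed points | $bN$ | $bN\log N$ |

**Rational Meshes.** If all coordinates lie in $\{0,1/q,\dots,1\}$, then $\operatorname{ent}(U)\le d\log(2N^2q+1)$. With (2.1), this gives the first row. It also gives the third, since the graded mesh is dissociated. Thus regular grids minimize capacity up to a constant, and so does every mesh of $N$ points whose coordinates have $O(\log N)$ bits.

**Random Meshes.** Points with a joint density are almost surely linearly independent over $\mathbb Q$, which gives the last row. For the second, let $U=A^d$, where $A$ consists of $n$ such numbers. The diagonal of $U$ shows that $D\ge n$ and $\operatorname{ent}(U)\ge n\log N$. Counting each coordinate separately gives $2^D\le\binom{D+n}{n}^d$, so $D=O_d(n)$. It also gives $\operatorname{ent}(U)\le dn\log(2N^2+1)$.

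## 6 Conclusion

We determined the VC dimension of a WaveLayer on every mesh, up to absolute constants. It is the number of waves times the additive dimension of the mesh. For ReLU machines with a fixed skeleton, additive entropy takes the place of additive dimension. Control of capacity therefore depends on the choice of mesh as well as the choice of kernels.

**Future Work.** For an arbitrary family of weight surfaces, Theorem 3.2 is only an upper bound. Our deep upper bound uses piecewise linearity, and does not cover hidden $\tanh$ activations such as those of RippLeNet [Guss (2016)]. Our lower bounds use unrestricted frequencies, as Definition 2.2 permits, and we leave open the answer under a bandwidth constraint. We have not optimized the dependence on $w$ and $L$, or the absolute constants.

## Appendix A: Structure and Growth of Meshes

### A.1 A Reverse Minkowski Inequality

A sublattice $\Lambda'\subset\Lambda$ is *primitive* if $\Lambda'=\Lambda\cap\operatorname{span}\Lambda'$. In that case $\Lambda/\Lambda'$ is identified with the projection of $\Lambda$ orthogonal to $\Lambda'$, and its determinant is $\det\Lambda/\det\Lambda'$. A lattice is *stable* if its determinant is $1$ and all its sublattices have determinant at least $1$. Put $\rho(\Lambda)=\sum_{y\in\Lambda}e^{-\pi|y|^2}$.

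We use the following standard facts [Grayson (1984); Regev & Stephens-Davidowitz (2024)].

- **(L1)** For two sublattices of a lattice, $\det(\Lambda_0+\Lambda_1)\det(\Lambda_0\cap\Lambda_1)\le\det\Lambda_0\det\Lambda_1$.
- **(L2)** Every lattice has a filtration $0=\Lambda_0\subset\dots\subset\Lambda_r=\Lambda$ by primitive sublattices such that $\Lambda_i/\Lambda_{i-1}$ is $\delta_i$ times a stable lattice, with $\delta_1<\dots<\delta_r$.
- **(L3)** The stable lattices form a compact subset of the lattices of determinant $1$ in $\mathbb R^k$. Each $\Lambda$ on its boundary has a primitive sublattice $0\ne\Lambda'\ne\Lambda$ with $\Lambda'$ and $\Lambda/\Lambda'$ stable.
- **(L4)** If $\Lambda'$ is primitive, then $\rho(\Lambda)\le\rho(\Lambda')\rho(\Lambda/\Lambda')$.

We also use the **slicing theorem** [Klartag & Lehec (2025)]. There is an absolute constant $C_s$ such that, if $V\subset\mathbb R^k$ is a symmetric convex body of volume $1$ and $\int_Vxx^T\,dx$ is a scalar matrix, then $\int_V|x|^2\,dx\le C_sk$.

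**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that every lattice $\Lambda$ of rank $k$ has a sublattice $\Lambda'$, possibly zero, with $\rho(\Lambda)\le C_0^k/\det\Lambda'$.*

*Proof.* For a stable lattice $\Lambda$ with Voronoi cell $V$, put $\mu(\Lambda)=\int_V|x|^2dx$. We first show that $\mu(\Lambda)\le C_sk$. This consequence of slicing is due to Regev & Stephens-Davidowitz (2024), following a strategy of Shapira & Weiss (2016). We recall the argument.

Induct on $k$, and let $\Lambda$ maximize $\mu$ over the stable lattices. If $\Lambda$ is on the boundary, take $\Lambda'$ from (L3). The product of the Voronoi cells of $\Lambda'$ and $\Lambda/\Lambda'$ is a fundamental domain for $\Lambda$. The Voronoi cell has the least second moment among fundamental domains, so
$$\mu(\Lambda)\le\mu(\Lambda')+\mu(\Lambda/\Lambda')\le C_sk.$$

Suppose instead that $\Lambda$ is in the interior. For $\det A=1$,
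$$\mu(A\Lambda)=\int_V\min_{y\in\Lambda}|A(x-y)|^2\,dx.$$
The integrand is uniformly Lipschitz in $A$ near $I$. For each interior point $x$ of $V$, it equals $|Ax|^2$ near $I$. By dominated convergence, the derivative along $A=e^{tB}$ at $t=0$ is $2\int_V\langle x,Bx\rangle dx$. This vanishes for all traceless $B$, so $\int_Vxx^Tdx$ is scalar and the slicing theorem applies.

Next let $\Lambda$ be stable and $\delta\le1$. By Jensen's inequality and the symmetry of $V$,
$$1=\sum_{y\in\delta\Lambda}\int_{\delta V}e^{-\pi|x+y|^2}dx\ \ge\ \delta^k e^{-\pi\delta^2\mu(\Lambda)}\rho(\delta\Lambda).$$
Since $\rho(\delta\Lambda)$ decreases in $\delta$, we get $\rho(\delta\Lambda)\le C_0^k\max(1,\delta^{-k})$ for all $\delta>0$, where $C_0=e^{\pi C_s}$.

For a general lattice, apply this to the quotients in (L2) and multiply using (L4). The factors $\max(1,\delta_i^{-k_i})$, with $k_i$ the rank of the $i$th quotient, have product $1/\det\Lambda_j$. Here $j$ is the last index with $\delta_j<1$, or $0$ if there is none. ∎

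### A.2 Construction of a Lattice Model

Let $D=\dim(U)$. For $S\subset U$ let
$$\Lambda_S=\Big\{a\in\mathbb Z^S:\sum_sa_ss=0\Big\}.$$
This is a primitive sublattice of $\mathbb Z^S$. For $\tau>0$ and a sublattice $\Lambda\subset\Lambda_S$, define
$$F_\tau(S,\Lambda)=\log\det\Lambda+\tau\,(|S|-\operatorname{rank}\Lambda),\qquad\phi_\tau(S)=\min_{\Lambda\subset\Lambda_S}F_\tau(S,\Lambda).$$
Since $(\det\Lambda)^2$ is a positive integer, both terms are nonnegative and the minimum is attained.

**Lemma A.2.** *Let $A=\log(3e^\pi C_0)$. If $R\ge2$ is an integer and $\tau=\log R$, then $\phi_\tau(S)\le A|S|+\tau D$ for every $S\subset U$.*

*Proof.* Let $n=|S|$, and consider the sums $\sum_sa_ss$ with $a\in\{0,\dots,R-1\}^S$. We count them by an exchange argument like that of Eisenbrand & Shmonin (2006).

For each value take the lexicographically least $a$ representing it. The set $\{s:0<a_s<R-1\}$ is dissociated. Otherwise it supports a nonzero relation $\epsilon\in\{-1,0,1\}^S$, both $a+\epsilon$ and $a-\epsilon$ are admissible representations, and one of them is smaller than $a$. Hence there are at most $3^nR^D$ values.

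Some value therefore has at least $3^{-n}R^{n-D}$ representations. Subtracting one of them from each gives that many vectors of $\Lambda_S$ of length at most $R\sqrt n$. Thus
$$\rho(R^{-1}\Lambda_S)\ge(3e^\pi)^{-n}R^{n-D}.$$
By Lemma A.1, the left side is at most $C_0^nR^{\operatorname{rank}\Lambda}/\det\Lambda$ for some $\Lambda\subset\Lambda_S$. Take logarithms. ∎

**Lemma A.3.** *$U$ has a lattice model of cost at most $CD$.*

*Proof.* Fix an integer $R>e^{A+1}$ and let $\tau=\log R$. These are absolute constants, and $\tau>A+1$.

*Choice of generators.* Choose $S\subset U$ maximizing $\phi_\tau(S)-(A+1)|S|$. The empty set has value $0$, so Lemma A.2 gives
$$(A+1)|S|\le\phi_\tau(S)\le A|S|+\tau D.$$
Consequently
$$|S|\le\tau D,\qquad\phi_\tau(S)\le(A+1)\tau D.\tag{A.1}$$

Let $\Lambda_1$ minimize $F_{2\tau}(S,\cdot)$, with the parameter doubled. It is primitive in $\mathbb Z^S$, since otherwise its saturation, which lies in $\Lambda_S$, would have smaller determinant. Also
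$$\log\det\Lambda_1\le\phi_{2\tau}(S)\le2\phi_\tau(S)\le CD.\tag{A.2}$$

We claim that every $u\in U$ satisfies a relation
$$qu=\sum_{s\in S}a_ss,\qquad q\in\{1,\dots,R\},\quad a\in\mathbb Z^S,\quad\operatorname{dist}(a,\operatorname{span}\Lambda_1)\le R.\tag{A.3}$$
For $u\in S$, take $q=1$ and let $a$ be a coordinate vector.

*A relation for each remaining point.* Let $u\notin S$. Let $\Lambda$ minimize $F_\tau(S\cup\{u\},\cdot)$, and put $\Lambda_0=\Lambda\cap\mathbb Z^S$. By the choice of $S$,
$$F_\tau(S\cup\{u\},\Lambda)\le\phi_\tau(S)+A+1.$$
If $\Lambda=\Lambda_0$, the left side would be at least $\phi_\tau(S)+\tau$, which is impossible. So $\Lambda=\Lambda_0\oplus\mathbb Z(a,-q)$ with $q\ge1$ and $qu=\sum_sa_ss$. Moreover $\det\Lambda=\ell\det\Lambda_0$, where
$$\ell^2=q^2+\operatorname{dist}(a,\operatorname{span}\Lambda_0)^2\ge1.$$
The previous inequality now reads $F_\tau(S,\Lambda_0)+\log\ell\le\phi_\tau(S)+A+1$. Since $F_\tau(S,\Lambda_0)\ge\phi_\tau(S)$ and $\ell\ge1$, we obtain
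$$\ell\le R,\qquad F_\tau(S,\Lambda_0)<\phi_\tau(S)+\tau.\tag{A.4}$$

*One subspace for all points.* The lattice $\Lambda_0$ depends on $u$. To prove (A.3), it remains to show that $\operatorname{span}\Lambda_0\subset\operatorname{span}\Lambda_1$.Let $j=\operatorname{rank}(\Lambda_0+\Lambda_1)-\operatorname{rank}\Lambda_1=\operatorname{rank}\Lambda_0-\operatorname{rank}(\Lambda_0\cap\Lambda_1)$. By (L1) and the minimality of $\Lambda_1$,
$$\log\frac{\det\Lambda_0}{\det(\Lambda_0\cap\Lambda_1)}\ \ge\ \log\frac{\det(\Lambda_0+\Lambda_1)}{\det\Lambda_1}\ \ge\ 2\tau j.$$
Hence
$$F_\tau(S,\Lambda_0)\ge F_\tau(S,\Lambda_0\cap\Lambda_1)+\tau j\ge\phi_\tau(S)+\tau j.$$
By (A.4), $j=0$. This proves (A.3).

*The model.* Let $\Gamma_0=\mathbb Z^S/\Lambda_1$, and write $\bar a$ for the projection of $a$. This lattice has rank $k\le|S|$ and determinant $1/\det\Lambda_1$. It is generated by the projected coordinate vectors, which have length at most $1$. The homomorphism $\psi_0(\bar a)=\sum_sa_ss$ is well defined.

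Put $Q=R!$. By (A.3), each $Qu$ is the image of the lattice vector $(Q/q)\bar a$, whose length is at most $QR$. Therefore
$$\Gamma=(QR)^{-1}\Gamma_0,\qquad\psi(y)=Q^{-1}\psi_0(QRy)$$
is a lattice model of $U$. Its cost is $k+k\log(QR)+\log\det\Lambda_1$, which is at most $CD$ by (A.1) and (A.2). ∎

### A.3 Counting in a Lattice Model

Given a lattice model, let $K$ be the convex hull of $\{y\in\Gamma:|y|\le1\}$. It is a symmetric convex body. Let $K^\circ$ be its polar.

If $x$ lies in the Voronoi cell of $\Gamma$, then $\langle x,y\rangle\le|y|^2/2$ for all $y\in\Gamma$. So this cell lies in $\tfrac12K^\circ$, and
$$\operatorname{vol}K^\circ\ge2^k\det\Gamma.\tag{A.5}$$

**Lemma A.4.** *If $U$ has a lattice model of cost at most $\kappa$, then $\gamma_U(t)\le\big(\pi e^3(1+t/\kappa)\big)^\kappa$.*

*Proof.* The Blaschke–Santaló inequality bounds $\operatorname{vol}K\operatorname{vol}K^\circ$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/k)^k$. With (A.5), this gives
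$$\operatorname{vol}K\le(\pi e/k)^k/\det\Gamma.$$

Take $k$ linearly independent lattice vectors in $K$. The parallelepiped they span lies in $kK$ and contains a fundamental domain for $\Gamma$. The translates of this domain by the points of $\Gamma\cap tK$ are disjoint and lie in $(t+k)K$. Since $B_U(t)\subset\psi(\Gamma\cap tK)$,
$$\gamma_U(t)\le\frac{(t+k)^k\operatorname{vol}K}{\det\Gamma}\le\frac{\big(\pi e(1+t/k)\big)^k}{(\det\Gamma)^2}.$$
Finally, $k\le\kappa$, $\det\Gamma\ge e^{-\kappa}$, and $(1+t/k)^k$ is nondecreasing in $k$. ∎

*Proof of Theorem 4.2.* The upper bound is Lemma A.3. If a model has cost $\kappa$, then
$$2^D\le\gamma_U(D)\le\big(\pi e^3(1+D/\kappa)\big)^\kappa,$$
which forces $D/\kappa\le C$. ∎

*Proof of Theorem 4.3.* The growth bound follows from Lemmas A.3 and A.4.

For the covering bound, use the model of Lemma A.3 and let $\Gamma^\vee$ be its dual lattice. Each map $y\mapsto e^{i\alpha\cdot\psi(y)}$ is a character of $\Gamma$. It therefore equals $e^{2\pi i\langle\theta,y\rangle}$ for some $\theta$ in the torus $\mathbb R^k/\Gamma^\vee$, which has volume $1/\det\Gamma$.

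Put $\eta=\varepsilon/(4\pi)$. The body $\eta K^\circ$ embeds in this torus. Indeed, a vector in $\Gamma^\vee\cap2\eta K^\circ$ has integer inner products of modulus less than $1$ with a spanning set, and so is zero.

By (A.5), a maximal disjoint family of translates of $\eta K^\circ$ has at most $(2\eta)^{-k}(\det\Gamma)^{-2}\le(2/\varepsilon)^{CD}$ members. The corresponding translates of $2\eta K^\circ$ cover the torus. Within each of these, the values of the character on $\Gamma\cap K$ differ from those at the center by at most $4\pi\eta=\varepsilon$. ∎

## Appendix B: Proofs of the Capacity Theorems

### B.1 Upper Bounds

Write $\gamma=\gamma_U$. Let $P$ be the total number of waves in all kernels and biases of the architecture, counting each constant term as a wave. The $j$th wave contributes terms of the form
$$z_je^{i(\alpha_j\cdot u+\beta_j\cdot v)}+\bar z_je^{-i(\alpha_j\cdot u+\beta_j\cdot v)},\qquad z_j\in\mathbb C.$$
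A product of $t_j$ such terms lies in the complex span of the functions
$$z_j^a\,\bar z_j^{\,t_j-a}\,e^{i(\alpha_j\cdot\xi+\beta_j\cdot\zeta)},\qquad0\le a\le t_j,\quad\xi,\zeta\in B_U(t_j).$$
Since $\gamma(t)\ge t+1$, there are at most $\gamma(t_j)^3$ of these. Summing over the possible $(t_1,\dots,t_P)$ gives
$$h(t)\le\binom{t+P}{P}\max_{t_1+\dots+t_P\le t}\ \prod_{j=1}^P\gamma(t_j)^3.\tag{B.1}$$

*Upper bound in Theorem 3.3.* Here $P=2b+2$. By Theorem 4.3 and concavity of the logarithm, the product in (B.1) is at most $(2+t/(PD))^{CPD}$. The binomial coefficient is at most $\binom{t+PD}{PD}$, so it obeys a bound of the same form. If $m$ instances are shattered, Theorem 3.2 gives
$$2^m\le\Big(2+\frac m{PD}\Big)^{CPD}.$$
Hence $m\le CPD\le CbD$. ∎

*Upper bound in Theorem 3.4.* Put $E=\operatorname{ent}(U)$. For positive integers $r,r'$, division with remainder gives $\Sigma_U(rr')\subset\Sigma_U(r)+r\cdot\Sigma_U(r')$, where the dot denotes dilation. So for $t\ge N$,
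$$\log\gamma(t)\le\log|\Sigma_U(t)|\le2E\,\frac{\log t}{\log N}.$$
Also (B.1) gives $h(t)\le\gamma(t)^{4P}$, where $P\le4w^2Lb$. If $m$ instances are shattered, Theorem 3.2 yields
$$m\le a\log(LwNm),\qquad a=Cw^2L^2bE/\log N.$$
Therefore $m\le Ca\log(LwNa)$. Since $b\le N$ and $E/\log N\le3N$, we have $\log(LwNa)\le C\log(wL)\log N$. The stated bound follows. ∎

### B.2 Shattering a Dissociated Set

The next lemma is the classical Riesz product estimate, in a form which tolerates errors.

**Lemma B.1.** *Let $S\subset\mathbb R^d$ be dissociated, with $|S|=n\ge1$. Suppose that $|f_\beta(\xi)-\cos(\beta\cdot\xi)|\le1/8$ for all $\beta\in\mathbb R^d$ and $\xi\in S$. Then the classifiers $\mathbf 1\{f_\beta>0\}$ shatter a subset of $S$ of size at least $cn$.*

*Proof.* The group generated by $S$ is free abelian, so its character group $G$ is a torus. By Kronecker's theorem, the characters $e^{i\beta\cdot\xi}$ are dense in $G$. Let $\chi$ be Haar distributed on $G$, and put $X_\xi=\operatorname{Re}\chi(\xi)$.

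Dissociativity gives $\mathbb E\prod_{\xi\in I}X_\xi=0$ for every nonempty $I\subset S$. Also $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$ on $[-1,1]$. So, for each $\sigma\in\{\pm1\}^S$,
$$\mathbb E\,e^{\lambda\sum_\xi\sigma_\xi X_\xi}\le(\cosh\lambda)^n\le e^{n\lambda^2/2}.$$
Taking $\lambda=1/4$ gives
$$\mathbb P\Big(\sum_\xi\sigma_\xi X_\xi\ge n/4\Big)\le e^{-n/32}.\tag{B.2}$$

Let $\mathcal P\subset\{\pm1\}^S$ be the set of patterns realized by the classifiers. The closed sets
$$\Big\{\chi:\ \sum_\xi\sigma_\xi X_\xi\ge\sum_\xi|X_\xi|-n/4\Big\},\qquad\sigma\in\mathcal P,$$
cover the characters $e^{i\beta\cdot\xi}$, and hence cover $G$.

Each $\chi(\xi)$ is uniform on the circle, so $\sum_\xi|X_\xi|$ has mean $2n/\pi$. As it is at most $n$, it is at least $n/2$ with probability at least $4/\pi-1>1/4$. With (B.2), this gives $|\mathcal P|\ge e^{n/32}/4$.

By the Sauer–Shelah lemma, a class of VC dimension $m\ge1$ has at most $(en/m)^m$ patterns on $n$ points. This proves the claim for large $n$. For bounded $n$, it is enough to observe that every single point of $S$ is shattered. ∎

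### B.3 Lower Bound for a Layer

Choose $\alpha$ such that the numbers $e^{i\alpha\cdot u}$, $u\in U$, are distinct. Almost every $\alpha$ has this property. For $x\in\mathbb R^U$ put
$$\hat x(k)=\sum_ux(u)e^{ik\alpha\cdot u}.$$
A nonzero real trigonometric polynomial of degree at most $r$ has at most $2r$ zeros on the circle. By duality,
$$x\mapsto(\hat x(0),\dots,\hat x(r))\in\mathbb R\times\mathbb C^r\quad\text{is surjective if }2r+1\le N.\tag{B.3}$$

*Lower bound in Theorem 3.3.* The VC dimension is at least $1$, so we may assume $N\ge3$. Let $b'=\min\{b,\lfloor(N-1)/2\rfloor\}\ge b/4$. Use zero bias and the kernel
$$\omega(u,v)=\sum_{k=1}^{b'}\cos(k\alpha\cdot u+\beta_k\cdot v).$$
For $1\le l\le b'$, use (B.3) to choose $x_l$ with $\hat x_l(k)=\mathbf 1\{k=l\}$ for $1\le k\le b'$. Then $T[x_l](v)=\cos(\beta_l\cdot v)$.

By Lemma B.1, these cosines shatter a set $S'\subset U$ of size at least $cD$. The $\beta_l$ can be chosen independently, so all $b'|S'|$ instances $(x_l,v)$ with $v\in S'$ are shattered. ∎

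### B.4 Lower Bound for a Machine

For bounded $N$, the quantity $b\operatorname{ent}(U)$ is bounded and the VC dimension is at least $1$. So we may assume that $N$ exceeds an absolute constant. Put
$$M=\lfloor N^{1/10}\rfloor,\qquad\tilde U=\{ju:\ 1\le j\le M,\ u\in U\}.$$
We show that $\tilde U$ has large additive dimension, and that a machine on $U$ can evaluate waves on $\tilde U$.

**Lemma B.2.** $\operatorname{ent}(U)\le C\dim(\tilde U)$.

*Proof.* Represent an element of $\Sigma_U(N)$ by a vector $a\in\mathbb Z^U$ of least $\ell^1$ norm, breaking ties lexicographically. Then $\|a\|_1\le N^2$.

The support of $a$ is dissociated. Indeed, a nonzero $\{-1,0,1\}$-relation $\epsilon$ supported there would satisfy $\|a+\epsilon\|_1+\|a-\epsilon\|_1=2\|a\|_1$. Both $a\pm\epsilon$ would then have least norm, and one would precede $a$.

Thus $a$ has at most $D$ nonzero coordinates. For large $N$ each has absolute value less than $M^{21}$. Expanding them in base $M$ gives
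$$\Sigma_U(N)\subset\sum_{i=0}^{20}M^i\cdot B_{\tilde U}(D).$$
Since $D\le\dim(\tilde U)$, Theorem 4.3 applied to $\tilde U$ gives $\operatorname{ent}(U)\le21\log\gamma_{\tilde U}(D)\le C\dim(\tilde U)$. ∎

**Lemma B.3.** *Let $\delta=N^{-1/2}\log N$. There is an $\alpha$ for which the numbers $e^{i\alpha\cdot v}$, $v\in U$, are distinct and, for all $\theta\in[0,\pi]$ and integers $J\ge1$,*
$$\frac1N\sum_v\mathbf 1\{\cos(\alpha\cdot v)\ge\cos\theta\}=\frac\theta\pi+O(\delta),\tag{B.4}$$
$$\frac1N\sum_v\cos(J\alpha\cdot v)\,\mathbf 1\{\cos(\alpha\cdot v)\ge\cos\theta\}=\frac{\sin J\theta}{\pi J}+O(J\delta).\tag{B.5}$$
*The implied constants are absolute.*

*Proof.* Let $\chi$ be a Haar random character of the group generated by $U$. For $k\ge1$, orthogonality gives $\mathbb E\,|N^{-1}\sum_v\chi(v)^k|^2=1/N$. By Cauchy–Schwarz and Kronecker's theorem, there is a nonempty open set of $\alpha$ with
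$$\sum_{k=1}^N\frac1k\Big|\frac1N\sum_ve^{ik\alpha\cdot v}\Big|<C\delta.$$
Choose $\alpha$ in this set with distinct $e^{i\alpha\cdot v}$.

We apply two classical inequalities [Kuipers & Niederreiter (1974)]. The Erdős–Turán inequality bounds the discrepancy of the angles $\alpha\cdot v$ by a constant times the sum of $1/N$ and the displayed quantity. So the discrepancy is $O(\delta)$. Koksma's inequality bounds the difference between the sample mean of a function and its mean on the circle by its total variation times the discrepancy. The functions in (B.4) and (B.5) have variation $O(1)$ and $O(J)$, and their means are as stated. ∎

*Lower bound in Theorem 3.4.* It suffices to treat $w=2$ and $L=4$. Extra channels can be set to zero. Our outputs will be constant in $v$, so extra layers which average their input preserve the labels.

Take $\alpha$ from Lemma B.3, and put
$$J=4M^2+1,\qquad b'=\min\{b-1,\lfloor(N-3)/2\rfloor\}\ge b/4.$$
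Choose $\lambda$ so that $\lambda(1-\cos(\alpha\cdot(v-v_0)))>2M$ for all distinct $v,v_0\in U$. For $1\le l\le b'$, $1\le j\le M$ and $v_0\in U$, use (B.3) to choose an input $x_{l,j,v_0}$ with
$$\hat x(0)=j-\lambda,\qquad\hat x(k)=j\,\mathbf 1\{k=l\}\ \ (1\le k\le b'),\qquad\hat x(b'+1)=\lambda e^{-i\alpha\cdot v_0}.$$

Given $\beta_1,\dots,\beta_{b'}$, we construct a machine and follow its action on this input. Let $\theta\in[0,\pi]$ satisfy $\cos\theta=\cos(\beta_l\cdot v_0)$.

*Layer 1 selects a wave and a point.* Use zero biases and the kernels
$$\omega_2(u,v)=1+\cos((b'+1)\alpha\cdot u+\alpha\cdot v),\qquad\omega_1(u,v)=\omega_2(u,v)+\sum_{k=1}^{b'}\cos(k\alpha\cdot u+\beta_k\cdot v).$$
The second preactivation is $j-\lambda(1-\cos(\alpha\cdot(v-v_0)))$. The first is this plus $j\cos(\beta_l\cdot v)$. After the ReLU, both channels vanish away from $v_0$. At $v_0$, the first equals $j(1+\cos\theta)$ and the second equals $j$.

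*Layer 2 measures the angle.* For $e\in\{1,0\}$, form a channel with zero bias, using the kernel $-\kappa$ on the first incoming channel and $\kappa\cos(\alpha\cdot v)+\kappa+e$ on the second. Its preactivation is
$$j\big(\kappa(\cos(\alpha\cdot v)-\cos\theta)+e\big).$$
For any finite set of reals $y$ and all sufficiently large $\kappa$,
$$\max(\kappa y+1,0)-\max(\kappa y,0)=\mathbf 1\{y\ge0\}.$$
There are finitely many inputs, and $\kappa$ may depend on the $\beta_k$. So we can arrange that, on every input, the difference of the two channels is exactly $j\,\mathbf 1\{\cos(\alpha\cdot v)\ge\cos\theta\}$.

*Layer 3 rescales it.* Constant kernels compute
$$t=\frac{\pi j}{JN}\sum_v\mathbf 1\{\cos(\alpha\cdot v)\ge\cos\theta\}.$$
We have $0\le t\le\pi M/J<1/M$, and $Jt=j\theta+O(M\delta)$ by (B.4). With a bias of one wave, form the preactivations $\kappa'(\cos(\alpha\cdot v)-t)+e$ for $e\in\{1,0\}$. For large $\kappa'$, the difference of the resulting channels is $\mathbf 1\{\cos(\alpha\cdot v)\ge t\}$.

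*Layer 4 evaluates the cosine.* Apply the kernels $\pm(\pi J/N)\cos(J\alpha\cdot u)$ to these two channels. By (B.5), and since $J\equiv1\pmod 4$, the output is
$$\sin(J\arccos t)+O(J^2\delta)=\cos(J\arcsin t)+O(J^2\delta).$$
Now $J\arcsin t=Jt+O(Jt^3)=j\theta+O(M\delta+1/M)$, and $J^2\delta=O(N^{-1/10}\log N)$. Also $\cos(j\theta)=\cos(\beta_l\cdot jv_0)$. So for large $N$, the output is within $1/8$ of $\cos(\beta_l\cdot jv_0)$. Its exact value depends only on $j$, $v_0$ and $\beta_l$.

Take a largest dissociated set $S\subset\tilde U$, and fix one representation $jv_0$ of each of its elements. For each $l$, Lemma B.1 shows that varying $\beta_l$ shatters at least $c|S|$ of the corresponding inputs $x_{l,j,v_0}$, read at any fixed output point. The $\beta_l$ can be chosen independently, so the union of these sets is shattered. By Lemma B.2, its size is at least
$$c\,b'\dim(\tilde U)\ \ge\ c\,b\operatorname{ent}(U).$$
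This completes the proof. ∎
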